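# Convolutional Approximation of the Total Variation Prior: Exponential Locality for Every Noisy Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play methods often replace a proximal operator by a convolutional neural network (CNN). The replacement is mismatched by construction, because the proximal operator is global and the CNN has a finite receptive field. We quantify this mismatch for anisotropic total variation (TV) in two dimensions. In the worst case, an operator with receptive radius $R$ has root-mean-square error at least of order $1/R$. We prove that white Gaussian noise removes this obstruction. For every underlying image and every positive noise level, each pixel of the TV solution is determined exactly by its radius-$R$ window, except with probability $Ce^{-cR}$. The constants are not explicit, but they depend only on the ratio of the noise level to the regularization weight. Consequently, a CNN of polylogarithmic size reproduces TV-based regularization by denoising when fresh noise is added to the denoiser input. The main step is exponential decay of boundary influence in the zero-temperature planar random field Ising model with an arbitrary background field and arbitrary bounded ferromagnetic couplings.

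## 1 Introduction

Computational imaging recovers an image by combining a measurement model with a prior. TV [1] is a standard prior, and it enters reconstruction algorithms through its proximal operator. Plug-and-play priors (PnP) [2] and regularization by denoising (RED) [3] keep the algorithm and substitute a learned denoiser for that operator.

Shoushtari, Liu, Hu and Kamilov [4] studied RED when the denoiser only approximates a desired operator. They trained a CNN on noisy images to imitate the TV proximal operator, and obtained reconstructions almost indistinguishable from those of TV. Their error bounds assume that the two operators are close on all inputs.

This raises the question of how close a CNN can be. An output pixel of a CNN sees a bounded window, whereas an output pixel of TV can depend on the entire image. No amount of training reduces the part of the mismatch caused by this difference.

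We show that this part is exponentially small on noisy inputs, although it is only polynomially small in the worst case. We assume nothing about the image beneath the noise. This matters in reconstruction, where the image is an iterate that contains aliasing and the effects of earlier denoising steps.

## 2 Background

**Inverse problems.** Let $\Omega\subset\mathbb Z^2$ be a set of $n$ pixels. A variational reconstruction minimizes $g+h$, where $g$ measures consistency with the data. We consider the weighted anisotropic TV regularizer and its proximal operator,

$$h(x)=\sum_{e=\{v,v'\}}\lambda_e|x_v-x_{v'}|,\qquad D(z)=\arg\min_x\Big\{\tfrac12\|x-z\|_2^2+h(x)\Big\}.\tag{1}$$

The sum runs over nearest-neighbor pairs in $\Omega$.

**RED with noise injection.** Steepest-descent RED [3] can be run with fresh noise at the denoiser input, as in [5]:

$$x^k=x^{k-1}-\gamma\Big(\nabla g(x^{k-1})+\tau\big(x^{k-1}-D(x^{k-1}+\sigma w^k)\big)\Big).\tag{2}$$

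Here $\gamma,\tau>0$, and the $w^k$ are independent standard Gaussian images.

**TV and the random field Ising model.** The level sets of $D(z)$ are ground states of an Ising model with external field $z$ minus the level [6]. For noisy $z$ this is the random field Ising model (RFIM).

Aizenman and Wehr [7] proved the Imry–Ma prediction that boundary influence vanishes in the planar RFIM. Rates were obtained in [8, 9]. Exponential decay was proved by Ding and Xia [10] and by Aizenman, Harel and Peled [11]. These results concern a constant mean field, that is, a flat image. Their proofs compare translated and rotated copies of a region, which is not possible for a general image.

Without translation invariance, the best bound we know is due to Dario, Harel and Peled [12]. It applies to general planar spin systems and bounds the spatially averaged influence by a multiple of $(\log\log R)^{-1/4}$.

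**Other related work.** Pixelwise errors and pointwise formulas for TV denoising are studied in [13, 14]. The weak-noise correlation length of the planar RFIM is studied in [15]. In three dimensions, boundary influence persists under weak noise [16].

**Our contributions.** We prove exponential decay at zero temperature uniformly over all background fields and bounded ferromagnetic couplings. We then derive exact locality of TV and its consequences for CNN priors.

The proof borrows the energy difference and its martingale fluctuations from [7], the surface tension from [9], and the use of disagreement circuits from [10, 11]. What is new is the treatment of inhomogeneity. If exponential decay failed, disagreement paths would have scaling limits with tangent directions. We show that almost every point admits at most one tangent line. We then construct two limits that are transversal on a set of positive area.

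## 3 Theoretical Analysis

Write $\Lambda_R(v)=\{v'\in\mathbb Z^2:\|v'-v\|_\infty\le R\}$. An operator has *receptive radius* $R$ if its output at each $v$ depends only on the input in $\Lambda_R(v)$. Let $D^R(z)_v$ be the value at $v$ of the solution of (1) on $\Omega\cap\Lambda_R(v)$ alone. Thus $D^R$ has receptive radius $R$.

**Assumption 1.** *The set $\Omega$ is finite, and $0\le\lambda_e\le\lambda$ for every edge, where $\lambda>0$.*

This includes the usual anisotropic TV, spatially varying weights, and irregular domains.

**Assumption 2.** *The input is $z=x+\sigma w$, where $\sigma>0$ and $w$ is a standard Gaussian image independent of $x$ and of the weights.*

The image $x$ is arbitrary, and $\sigma$ may be much smaller than $\lambda$. Our main result is the following.

**Theorem 1.** *Under Assumptions 1–2, there are $C,c>0$ depending only on $\sigma/\lambda$ with the following property. For every $v\in\Omega$ and every integer $R\ge1$, with probability at least $1-Ce^{-cR}$:*

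*(a) $D(z')_v=D^R(z)_v$ for every $z'$ that agrees with $z$ on $\Lambda_R(v)$;*

*(b) the connected region containing $v$ on which $D(z)$ is constant lies in $\Lambda_R(v)$.*

The proof is in Appendix 5.1. With high probability, windows of radius $O(\log n)$ therefore determine the entire TV solution exactly. Part (b) gives the same logarithmic bound for the diameter of every staircase plateau.

**Theorem 2.** *Suppose Assumption 1 holds, and let $R\ge1$ and $0<\varepsilon<1/2$. There is a ReLU CNN $\widehat D$, taking the image and the weights as inputs, such that*

$$\|\widehat D(z)-D^R(z)\|_\infty\le\varepsilon\lambda\quad\text{for all }z.$$

*It has receptive radius $R$, $O(R^2)$ channels, and $O(R^4\log(R/\varepsilon))$ layers.*

*Run (2) for $T$ iterations with $\sigma>0$, using a common initialization and common noise. Each of the following holds with probability at least $1-CnTe^{-cR}$.*

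*(a) Replacing $D$ by $D^R$ changes none of the iterates.*

*(b) Suppose $g$ is convex with $L$-Lipschitz gradient and $\gamma\le1/(L+2\tau)$. Then replacing $D$ by $\widehat D$ changes $x^T$ by at most $T\varepsilon\lambda\sqrt n$ in Euclidean norm.*

The proof is in Appendix 5.2. For fixed $\sigma/\lambda$, failure probability $\delta$ is reached with a network of size polylogarithmic in $nT/(\varepsilon\delta)$. There is no condition on the sampling pattern. The next result shows that both the noise and the exponential failure probability are unavoidable.

**Theorem 3.** *Let $\Omega$ be a square of side at least $24R$, and let all weights equal $\lambda$. Let $\widehat D$ be any measurable operator with receptive radius $R\ge1$.*

*(a) For some $z$, we have $\|\widehat D(z)-D(z)\|_2\ge\lambda\sqrt n/(10R)$.*

*(b) For some $x$ and $v$, Assumption 2 gives $\mathbb P(\widehat D(z)_v\ne D(z)_v)\ge e^{-C'R}$, where $C'$ depends only on $\sigma/\lambda$.*

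The proof is in Appendix 5.3. Part (a) shows that a uniform mismatch bound of the type assumed in [4] cannot capture the accuracy in Theorem 1.

We now state the underlying result on the RFIM. An *environment* consists of $x\in\mathbb R^{\mathbb Z^2}$ and weights $\lambda_e\in[0,\lambda]$ on the edges of $\mathbb Z^2$. For finite $\Lambda$, set

$$E_\Lambda(z)=\max_{S\subset\Lambda}\Big\{\sum_{v\in S}z_v-\sum_{e\text{ joining }S\text{ to }\Lambda\setminus S}\lambda_e\Big\},$$

and let $S_\Lambda(z)$ be the largest maximizer. Let $\beta_\Lambda(v)$ be the total weight of the edges from $v$ to $\mathbb Z^2\setminus\Lambda$. The ground states with plus and minus boundary conditions, and their *disagreement set*, are

$$S^\pm_\Lambda(z)=S_\Lambda(z\pm\beta_\Lambda),\qquad K(\Lambda)=S^+_\Lambda(z)\setminus S^-_\Lambda(z).$$

**Theorem 4.** *Let $z=x+\sigma w$ with $\sigma>0$ and $w$ standard Gaussian. There are $C,c>0$ depending only on $\sigma/\lambda$ such that, for every environment, site $v$ and $R\ge1$,*

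$$\mathbb P\big(v\in K(\Lambda_R(v))\big)\le Ce^{-cR}.$$

The proof is in Appendix 5.4. By [16], the corresponding statement on $\mathbb Z^3$ is false for small $\sigma/\lambda$.

## 4 Conclusion

In two dimensions, the anisotropic TV proximal operator is exponentially local on every image with independent white Gaussian noise added. A finite receptive field is therefore a negligible source of mismatch once it exceeds a sufficiently large multiple of $\log n$.

The proof uses compactness and gives no numerical value for that multiple. Theorem 2 concerns the existence of a network, not its training, and it requires noise injection, which the experiments in [4] did not use. Explicit constants and isotropic TV remain open.

## 5 Appendix

Appendices 5.1–5.4 prove the four theorems. The proof of Theorem 4 does not use the other three. Appendix 5.5 contains three supporting propositions, and Appendix 5.6 records standard facts about ground states.

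Except in Appendices 5.2 and 5.3, we scale so that $\lambda=1$. Paths are nearest-neighbor paths in $\mathbb Z^2$, and lattice distances use the maximum norm. Define

$$K_\rho=\{v:v\in K(\Lambda_\rho(v))\},\qquad m(\rho)=\sup_{\text{environments}}\mathbb E|K_\rho\cap\Lambda_\rho(0)|.$$

By Lemma 1, $K_\rho$ decreases with $\rho$. Also, if $v\in K_\rho$ and $v\in\Lambda\subset\Lambda_\rho(v)$, then $v\in K(\Lambda)$.

Put $F=E_\Lambda(z+\beta_\Lambda)-E_\Lambda(z-\beta_\Lambda)$. This is a Lipschitz function of $z$, and for $U\subset\Lambda$ its right derivative in the direction $1_U$ is $|K(\Lambda)\cap U|$. Let $\operatorname{osc}(U,\Lambda)$ be the supremum of $F$ minus its infimum, as $z$ varies on $U$. This quantity depends only on $z$ outside $U$.

### 5.1 Proof of Theorem 1

Condition on $x$ and the weights, and extend them by zero to $\mathbb Z^2$. Theorem 4 gives $m(\rho)/\rho\to0$. Fix $\rho$, $\zeta$ and the set $\widetilde K(z)$ from Proposition 3.

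Suppose (a) fails. Choose a level $t$ strictly between the two differing values. By Lemmas 1(a) and 2, both level sets, restricted to $\Lambda_R(v)$, lie between $S^-_{\Lambda_R(v)}(z-t)$ and $S^+_{\Lambda_R(v)}(z-t)$. Hence $v\in K(\Lambda_R(v))$ for the field $z-t$, which forces $|z_v-t|\le4$.

By Lemma 1(b), this disagreement set contains a path from $v$ to the boundary. Up to distance $R-\rho$, the path lies in $K_\rho$ for the field $z-t$. By monotonicity it lies in $\widetilde K(z-t_0)$, where $t_0=\zeta\lfloor t/\zeta\rfloor$.

Suppose instead that (b) fails, and put $t=D(z)_v$. Again $|z_v-t|\le4$. Every site of the plateau belongs to $\{D(z)\ge t_0\}$ and not to $\{D(z)\ge t_0+\zeta\}$. It therefore belongs to $\widetilde K(z-t_0)$.

On the event $|w_v|\le R$, the level $t_0$ lies in a deterministic set of $O(R)$ values. Proposition 3, a union bound and the Gaussian tail bound finish the proof. ∎

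### 5.2 Proof of Theorem 2

Let $N=(2R+1)^2$, and let $B$ be the incidence matrix of the window. Absent edges have weight zero. The window solution is $z-B^{\mathsf T}p^*$, where $p^*$ minimizes

$$f(p)=\tfrac12\|z-B^{\mathsf T}p\|_2^2\quad\text{subject to }|p_e|\le\lambda_e.$$

For feasible $p$, optimality gives $f(p)-f^*\ge\frac12\|B^{\mathsf T}(p-p^*)\|_2^2$.

Decompose $p^*-p$ into path flows and cycle flows that agree with it in sign. Adding only the path flows to $p$ gives a minimizer. It differs from $p$ by at most $\frac12\|B^{\mathsf T}(p-p^*)\|_1$ on each of at most $2N$ edges. So the squared distance from $p$ to the minimizers is at most $N^2(f(p)-f^*)$.

After $k$ projected gradient steps of size $1/8$, the objective gap is at most $4/k$ times the initial squared distance [17]. Starting from $p=0$, the gap is thus at most $8N\lambda^2$ after one step, and it halves every $8N^2$ steps. Accuracy $\varepsilon\lambda$ requires $O(N^2\log(N/\varepsilon))$ steps.

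One convolution copies the window into channels. Each gradient step is then an affine map followed by clipping, which $1\times1$ ReLU layers implement exactly.

Conditionally on the past, each denoiser input in (2) satisfies Assumption 2. Theorem 1 and a union bound prove (a).

For (b), apply the same union bound along the CNN trajectory. On the resulting event, each update differs from the exact update at the same point by at most $\gamma\tau\varepsilon\lambda\sqrt n$. The exact update is

$$x\mapsto(1-\gamma\tau)\Big(x-\frac{\gamma}{1-\gamma\tau}\nabla g(x)\Big)+\gamma\tau D(x+\sigma w^k).$$

It is a convex combination of nonexpansive maps, so the errors at most add. ∎

### 5.3 Proof of Theorem 3

(a) Compare the constant image $5\lambda$ with an image of vertical stripes of width $4R$. The stripes alternate between $-5\lambda$ and $5\lambda$, starting with $-5\lambda$.

The operator $D$ fixes the constant image. On each interior positive stripe of the second image, it returns $5\lambda-\lambda/(2R)$. This is certified by a dual variable that vanishes on vertical edges and interpolates linearly across each stripe.

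The middle $2R$ columns of these stripes contain at least $n/6$ pixels. At these pixels the two images have identical windows. One of the two errors is therefore at least $\sqrt{n/6}\,\lambda/(4R)$.

(b) Take an interior horizontal segment $P$ of $R+2$ pixels with left endpoint $v$. Set $x=A$ directly above $P$ and $x=-A$ elsewhere off $P$. On $P$, set $x=\lambda$ at the endpoints and $x=0$ in between.

For large $A$, with probability at least $1/2$ the noisy neighbors of $P$ have magnitude above $20\lambda$ and the same signs as $x$. Independently, all partial sums of $\sigma w$ along $P$ lie in $[-\lambda/2,\lambda/2]$ with probability at least $\mathbb P(0\le\sigma w_v\le\lambda/2)^{R+2}$.

On both events, the edges leaving $P$ are saturated and their contributions cancel $x$ on $P$. The centered partial sums have magnitude at most $\lambda$, so $D(z)$ equals the mean of $\sigma w$ on $P$. This mean is strictly increasing in the noise at the right endpoint, which $\widehat D(z)_v$ does not see. Equality therefore has probability zero on these events. ∎

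### 5.4 Proof of Theorem 4

By Lemma 1(b), if $v\in K(\Lambda_R(v))$ then $K_\rho$ contains a path from $v$ to distance $R-\rho$. By Proposition 3, it suffices to show that $\inf_\rho m(\rho)/\rho=0$. Suppose instead that this infimum is positive.

**Step 1. Choice of scales.** Since $m$ is unbounded, we can let $R\to\infty$ along powers of two such that

$$M:=m(R)\ge m(\rho)\quad\text{for all powers of two }\rho\le R.$$

We pass to subsequences without changing notation. For $O\subset\mathbb R^2$, write $RO$ for the lattice points of its dilate. Constants may depend on $\sigma$ and on fixed rescaled parameters, but never on $R$.

For fixed $\rho>0$ and bounded $O$, covering by boxes gives, in every environment,

$$\mathbb E|K_{\rho R}\cap RO|\le CM.\tag{3}$$

Next, fix a unit vector $\theta$. Let $a_v\ge0$ be bounded random variables supported on $RO$. Assume that $a_v$ depends only on the noise at sites $v'$ with $\|v'-v\|_\infty\le\rho R/8$ and $\langle v'-v,\theta\rangle<0$. Then, in every environment,

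$$\frac1M\sum_v\mathbb E\big[a_v1\{v\in K_{\rho R}\}\big]\le C\Big(\frac1{R^2}\sum_v\mathbb Ea_v^2\Big)^{1/2}.\tag{4}$$

To prove (4), cover $RO$ by boundedly many squares of radius $\rho R/8$. For each one, apply Proposition 2 with concentric squares $U$ and $\Lambda$ of radii $\rho R/4$ and $\rho R/2$, ordering the sites by $\langle\cdot,\theta\rangle$. Proposition 1 and (3) give $\mathbb E\operatorname{osc}(U,\Lambda)\le CM/R$.

Choose environments $\omega_R$ with $\mathbb E|K_R\cap\Lambda_R(0)|\ge M/2$. Some square $U$ of radius $R/8$ has $\mathbb E|K_R\cap U|\ge cM$. Apply Proposition 2 with $a_v=1$ and the concentric square of radius $R/2$, and then apply Proposition 1. The expected maximal number of vertex-disjoint paths in $K_{R/16}$ from radius $R/4$ to radius $3R/8$ is then at least $cM/R$.

Each such path crosses one of four rectangles. After applying a lattice symmetry to $\omega_R$, we may assume that an expected number at least $cM/R$ of them cross

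$$RO_0,\qquad O_0=[0,1/8]\times[-3/8,3/8],$$

from left to right. We trim them so that only their endpoints meet the vertical sides. By (3), we may discard paths longer than a sufficiently large multiple of $R$ and retain half of this expected number.

**Step 2. Limiting flows.** Fix a closed rectangle $O$ and constants $\rho,G>0$. Let $\omega'_R$ agree with $\omega_R$ inside $RO$, except possibly within distance two of its boundary. Consider random families of vertex-disjoint simple paths in $K_{\rho R}\cap RO$, computed in $\omega'_R$, with lengths between $R/G$ and $GR$.

Rescale each path to a $1$-Lipschitz curve $\xi:[0,\ell]\to O$, and define

$$\pi_R=\frac RM\,\mathbb E\sum_{\text{paths}}\delta_{(\xi,\ell)}.$$

These measures live on a compact space of curves and have bounded mass by (3). We call a subsequential weak limit $\pi$ a *flow*. The paths of Step 1 give a nonzero flow $\pi^0$.

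Let $\nu$ be the measure $d\pi\,ds$ on triples $(\xi,\ell,s)$ with $0<s<\ell$. For an open set $Z$ of triples,

$$\nu(Z)\le\liminf\frac1M\,\mathbb E\,\#\{\text{path vertices whose triple lies in }Z\}.\tag{5}$$

Applying (4) with deterministic weights gives

$$\int f(\xi(s))\,d\nu\le C\|f\|_{L^2}\tag{6}$$

for continuous $f\ge0$. Thus the *occupation measure*, the image of $\nu$ under $(\xi,\ell,s)\mapsto\xi(s)$, has an $L^2$ density.

**Step 3. Tangents are directions that are crossed with high probability.** Let $\theta$ range over a countable dense set of unit vectors, and $\eta$ over the rationals in $(0,1/4)$. Let $r_j=2^{-j}$.

A curve *traverses* the tube with center $c$ and scale $r$ if it has a subarc with the following two properties:

- it starts and ends at distance less than $\eta r$ from $c-r\theta$ and $c+r\theta$, respectively;
- it stays at distance less than $\eta r$ from the segment joining these points.

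In the environment $\omega_R$, let $\mathcal T(c,\theta,r,\eta)$ be the event that both of the following hold:

- some rescaled path in $K_{10rR}$ traverses this tube;
- $|K_{10rR}\cap RB(c,3r)|\ge r^3M$, where $B$ denotes a Euclidean ball.

This event depends only on the noise in $RB(c,20r)$. Restrict to $r=r_j$ and $c\in(\eta r_j/10)\mathbb Z^2$. There are countably many such events, so we may assume that all their probabilities converge.

Let $c_j(y)$ be the grid point nearest to $y-100r_j\theta$, with ties broken in a fixed way. Let $p_j(y)$ be the limiting probability of $\mathcal T(c_j(y),\theta,r_j,\eta)$. Define

$$\mathcal E(\theta,\eta)=\{y:p_j(y)\to1\}.$$

Let $\Theta(y)$ be the set of unit vectors $\theta'$ such that $y\in\mathcal E(\theta,\eta)$ whenever $|\theta-\theta'|<\eta/200$.

*Claim 1. For every flow and $\nu$-almost every triple, either $\xi'(s)=0$ or $\xi'(s)/|\xi'(s)|\in\Theta(\xi(s))$.*

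Fix $\theta$, $\eta$, $b\ge1$, $\epsilon>0$ and $j_0\le j_1$, with $r_{j_0}\le\rho/1000$. Let $Y$ be the open set of $y\in O$ such that:

- $\operatorname{dist}(y,\partial O)>200r_{j_0}$;
- the maps $c_{j_0},\dots,c_{j_1}$ are constant near $y$;
- $\prod_{j=j_0}^{j_1}p_j(y)<\epsilon$.

Let $Z$ be the open set of triples such that $\xi(s)\in Y$ and, for each $j_0\le j\le j_1$, the curve traverses the tube with center $c_j(\xi(s))$ and scale $r_j$ during $(s-br_j,s)\cap(0,\ell)$.

For $v\in RY$, let $a_v$ be the indicator that all the events $\mathcal T(c_j(v/R),\theta,r_j,\eta)$ with $j_0\le j\le j_1$ occur. Their dependence regions are disjoint. They lie behind $v$ in the direction $\theta$, within distance $\rho R/8$. Hence $\mathbb Ea_v^2<\epsilon$ for large $R$. By (4), vertices with $a_v=1$ contribute at most $C\sqrt\epsilon$ to (5).

Now consider a vertex counted in (5) with $a_v=0$. Near each of its tubes the environments $\omega_R$ and $\omega'_R$ agree, and $10r_j\le\rho$. Its path therefore supplies all the traversals in $K_{10r_jR}$, so one of the cardinality conditions must fail.

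Fix a tube at scale $r$ whose cardinality condition fails. Each traversal uses at least $rR$ of the fewer than $r^3M$ available sites. Each such site precedes at most $brR+1$ path vertices within the permitted time. So this tube accounts for at most $2br^3M$ vertices. There are at most $C(\eta r)^{-2}$ relevant tubes at scale $r$. Summing over scales gives

$$\nu(Z)\le C\sqrt\epsilon+Cb\eta^{-2}r_{j_0},\tag{7}$$

with $C$ independent of $b,\epsilon,j_0,j_1$.

Let $Z_{j_0}$ be the set of triples for which $\xi(s)\notin\mathcal E(\theta,\eta)$, the distance condition holds, and the traversals occur for all $j\ge j_0$. Off $\mathcal E(\theta,\eta)$, the product of the $p_j$ tends to zero. The discontinuities of the $c_j$ are negligible by (6). Letting $j_1\to\infty$ and then $\epsilon\to0$ in (7) gives

$$\nu(Z_{j_0})\le Cb\eta^{-2}r_{j_0}.$$

The sets $Z_{j_0}$ increase with $j_0$, so all of them are null.

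Finally, suppose $\xi'(s)\ne0$ has direction within $\eta/200$ of $\theta$. By differentiability, the required traversals occur at all sufficiently small scales once $b>102/|\xi'(s)|$. Also, almost every $\xi(s)$ lies in the interior of $O$. A countable union over $b,\theta,\eta$ proves Claim 1.

**Step 4. Two directions cannot coexist.**

*Claim 2. For almost every $y$, the set $\Theta(y)$ is contained in a line through the origin.*

Otherwise, $\mathcal E(\theta_1,\eta)\cap\mathcal E(\theta_2,\eta)$ has positive area for some $\theta_1,\theta_2$ and some $\eta\le|\det(\theta_1,\theta_2)|/20$.

We will choose a large $A$, then a large power of two $J$, and then a small $\delta$. By Egorov's theorem, there is a subset of positive area on which $p_j>1-\delta$ in both directions for all sufficiently large $j$, uniformly on that subset. Let $y_0$ be a density point of the subset. Put $Q_r=y_0+[-r,r]^2$ and $s=r/J$, where $r$ is dyadic and small.

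By density, the following holds for every sufficiently small $r$. For each dyadic $r'\in[s/2,2r]$ and each of the two directions, every point of $B(y_0,2r)$ is within $\eta r'$ of a tube center whose event has limiting probability above $1-\delta$.

Let $\mathcal G$ be the intersection of these events. Their number is bounded in terms of $J$ and $\eta$. Thus, for large $R$,

$$\mathbb P(\mathcal G^c)\le C(J,\eta)\,\delta.\tag{8}$$

*On $\mathcal G$, disagreement passes from small windows to large ones.* Fix $v\in RQ_r$ and a scale $r'$ as above. Take the two traversals in direction $\theta_1$ centered near $v/R\pm r'\theta_2/4$, and the two in direction $\theta_2$ centered near $v/R\pm r'\theta_1/4$.

In the basis $r'\theta_1,r'\theta_2$, their coordinate errors are at most $1/10$. By planarity they enclose $v$, and they lie in $\Lambda_{2r'R}(v)$. Their sites belong to $K_{10r'R}$, and hence to $K(\Lambda_{4r'R}(v))$.

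Let $W$ be the component of $v$ in the complement of these four paths. Lemma 1(a) and (c) give

$$v\in K_{2r'R}\ \Longrightarrow\ v\in K(W)\ \Longrightarrow\ v\in K_{4r'R}.$$

Iterating from $r'=s/2$ to $r'=2r$, we obtain

$$K_{sR}\cap RQ_r\subset K(RQ_{4r})\quad\text{on }\mathcal G.\tag{9}$$

*A typical count of disagreements.* Partition $RQ_r$ into $4J^2$ squares $P$ of side $sR$, up to rounding. Put $X_P=|K_{sR}\cap P|$. Define $q(r)>0$ by

$$\sum_P\mathbb E\min\{X_P/q(r),1\}=\tfrac14.$$

The cardinality condition at scale $r/4$ gives $\sum_PX_P\ge(r/4)^3M$ on $\mathcal G$. So $q(r)$ exists once $\mathbb P(\mathcal G)\ge1/2$. Its definition implies $\mathbb P(\sum_PX_P\ge q(r))\le1/4$. Therefore

$$(r/4)^3M\le q(r)\le4\,\mathbb E\sum_PX_P.\tag{10}$$

Set $U=RQ_{2r}$ and $\Lambda=RQ_{4r}$, and take $J\ge16$. Apply Proposition 1 with range $4sR$, and use the definition of $q(4r)$. For an absolute constant $C_1$, the event

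$$\mathcal O=\{\operatorname{osc}(U,\Lambda)\le C_1q(4r)/(rR)\}$$

has probability at least $3/4$. It depends only on the noise outside $U$, whereas every $X_P$ depends only on the noise inside $U$.

*Shifting the field.* Add $u1_U$ to $z$, where $0\le u\le A\sigma/(rR)$. Write $\mathbb P_u,\mathbb E_u$ for the resulting law. The corresponding shift of $w$ has norm at most $5A$. By Cauchy–Schwarz,

$$\mathbb P_u(\mathcal G^c)\le e^{13A^2}\,\mathbb P(\mathcal G^c)^{1/2}.$$

On the dependence region of one $X_P$, the shift has norm at most $4A/J$. For large $J$, its likelihood ratio is below $1/2$ with probability at most $e^{-cJ^2/A^2}$. Choose $J$ large enough that

$$\sum_P\mathbb E_u\min\{X_P/q(r),1\}\ge\tfrac18-4J^2e^{-cJ^2/A^2}\ge\tfrac1{16}.$$

Then use (8) to choose $\delta$ such that $4J^2\,\mathbb P_u(\mathcal G^c)\le1/64$ for all these $u$. By (9) and independence,

$$\mathbb E_u\big[1_{\mathcal O}\,|K(\Lambda)\cap U|\big]\ge q(r)\Big(\frac34\cdot\frac1{16}-\frac1{64}\Big)=\frac{q(r)}{32}.$$

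For each realization, the integral of $|K(\Lambda)\cap U|$ over $u$ is an increment of $F$. It is therefore at most $\operatorname{osc}(U,\Lambda)$. Hence

$$q(r)\le\frac{32C_1}{A\sigma}\,q(4r).$$

Choose $A$ so that this factor is at most $4^{-4}$. Fix a small dyadic $r_*$. For each fixed $k$ and all large $R$, (3) and (10) give

$$(4^{-k-1}r_*)^3M\le q(4^{-k}r_*)\le4^{-4k}CM,$$

with $C$ independent of $k$. This is false for large $k$, which proves Claim 2.

**Step 5. A stream function.** On the strip $\Sigma=(0,1/8)\times\mathbb R$, define

$$H_R(y)=\pi_R^0\{\xi:y\text{ lies above }\xi\}.$$

The difference $|H_R(y)-H_R(y')|$ is at most the mass of the curves that meet the segment $[y,y']$.

The $\pi^0$-mass of curves through any given point is zero. To see this, let $t$ be the distance to the point. The function $1/(t\log(1/t))$, restricted to $t<1/100$, is in $L^2(\mathbb R^2)$. Its integral along any $1$-Lipschitz curve through the point with diameter at least $1/8$ is infinite. Now apply (6).

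It follows that the $H_R$ are asymptotically equicontinuous. A subsequence converges locally uniformly to a continuous function $H$. This function is not constant, since it is zero far below $O_0$ and equals the mass of $\pi^0$ far above it.

Let $\Phi$ be the density of the vector measure $\int\xi'(s)\,\delta_{\xi(s)}\,d\nu^0$, where $\nu^0$ is associated with $\pi^0$. The distributional gradient of the indicator of the region above a simple curve is its upward normal measure. Line integrals of smooth fields are continuous on our space of curves. Passing to the limit therefore gives

$$\nabla H=\Phi^\perp\in L^2(\Sigma).$$

By Claims 1 and 2, $\Phi(y)$ belongs to the span of $\Theta(y)$ for almost every $y$. The same claims and (6) show that **every** flow in $\Sigma$ satisfies $\nabla H(\xi(s))\cdot\xi'(s)=0$ almost everywhere.

Mollify $H$. The mollifications converge locally uniformly, and their gradients converge locally in $L^2$. By (6), the chain rule passes to the limit along almost every curve. Thus every flow supported in a closed square contained in $\Sigma$ satisfies

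$$H(\xi(\ell))=H(\xi(0))\quad\text{for almost every curve}.\tag{11}$$

**Step 6. A flow that violates (11).** Choose a closed square $O'\subset\Sigma$ of side at most $1/32$. Let $O''$ be the concentric open square of half the side. We may arrange that $\nabla H\ne0$ on a subset of $O''$ of positive area.

The occupation measure of $\pi^0$ gives this subset a mass $c_0>0$, because its density is at least $|\Phi|$. Since $\nabla H=0$ almost everywhere on each level set of $H$, no single level carries any of this mass.

Given $\epsilon>0$, we can therefore choose finitely many open intervals $I_i$ with disjoint closures such that the sets $O_i=O''\cap H^{-1}(I_i)$ satisfy:

- each closure $\overline{O_i}$ has area at most $\epsilon$;
- their total occupation measure is at least $c_0/2$.

Indeed, first remove small neighborhoods of the finitely many levels whose area in $\overline{O''}$ is at least $\epsilon$. Then divide the remaining range into short intervals and shrink them slightly.

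Put $\Lambda=RO'$ and $U_i=RO_i$. Since $K_{R/16}\cap\Lambda\subset K(\Lambda)$, inequality (5) and Proposition 2 with $a_v=1$ give

$$\frac{c_0}2\le\frac{\sqrt\epsilon}{\sigma}\limsup\frac RM\sum_i\mathbb E\operatorname{osc}(U_i,\Lambda).\tag{12}$$

Let $\omega_R^\pm$ be obtained from $\omega_R$ by adding $\pm\beta_\Lambda$ to $x$ and then setting the weights of the edges leaving $\Lambda$ to zero. Choose $\rho>0$ so small that $H$ takes values in disjoint compact sets on the closed $2\rho$-neighborhoods of the different $O_i$. Let $N_i^\pm$ be the path count of Proposition 1 between $U_i$ and $\bigcup_{j\ne i}U_j$, with range $\rho R$, in the environment $\omega_R^\pm$.

The function $F$ is nondecreasing in each coordinate and constant in that coordinate beyond $\pm5$. So $\operatorname{osc}(U_i,\Lambda)$ is the increment of $F$ when the field on $U_i$ changes from $-5$ to $5$.

Now start with field $-5$ on all the $U_i$, and raise it to $5$ on one set at a time. The increments sum to at most $\operatorname{osc}(RO'',\Lambda)$. Apply Proposition 1 to each of the two energies in $F$. It shows that the $i$th increment differs from $\operatorname{osc}(U_i,\Lambda)$ by at most $8(N_i^++N_i^-)$. Consequently,

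$$\sum_i\mathbb E\operatorname{osc}(U_i,\Lambda)\le C_0\frac MR+8\sum_i\mathbb E(N_i^++N_i^-),$$

where $C_0$ does not depend on $\epsilon$.

Choose $\epsilon$ such that $C_0\sqrt\epsilon/\sigma<c_0/2$. By (12), some $\mathbb EN_i^\pm$ is at least $cM/R$ along a subsequence. Discard the excessively long paths using (3), and pass to a limit.

This gives a nonzero flow in $O'$. Each of its curves joins the neighborhoods of two different sets $O_i$, so $H$ takes different values at its endpoints. This contradicts (11) and proves Theorem 4. ∎

### 5.5 Useful results for the main theorems

**Proposition 1.** *Let $U,V\subset\Lambda$ be at distance $d\ge4\rho$, where $\rho\ge4$, and suppose $\beta_\Lambda$ vanishes outside $V$. Let $N$ be the maximal number of vertex-disjoint paths in $K_\rho\cap\Lambda$ from within distance $\rho+1$ of $U$ to within distance $\rho+1$ of $V$.*

*Choose any two fields on $U$ and any two fields on $V$, keeping $z$ elsewhere. The four resulting values $E_{ab}$ of $E_\Lambda$ satisfy*

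$$|E_{00}+E_{11}-E_{01}-E_{10}|\le8N.$$

*In particular, taking $V$ to be the inner boundary of $\Lambda$ gives*

$$\operatorname{osc}(U,\Lambda)\le8N\le32|K_\rho\cap\Lambda|/d.$$

*Proof.* Let $\Delta$ be the symmetric difference of the largest maximizers for $00$ and $11$. By Lemma 1(a), the sites of $\Delta$ at distance greater than $\rho$ from $U\cup V$ belong to $K_\rho$. By Menger's theorem, some set $Z$ of at most $N$ such sites meets every path in $\Delta$ from $U$ to $V$.

Let $X$ consist of $U$ and all sites reachable from $U\cap\Delta$ in $\Delta\setminus Z$. Then $X\cap V=\varnothing$. Exchange the two maximizers on $X$, producing competitors for $01$ and $10$.

The sum of their objectives changes only on edges leaving $X$ with both endpoints in $\Delta$. There are at most $4N$ such edges, and each changes the sum by at most two. This proves one inequality, and exchanging the two diagonals proves the other.

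For the last assertion, use the fields $z\pm\beta_\Lambda$ on $V$. Each counted path has at least $d/4$ sites. ∎

**Proposition 2.** *Order the sites of $U\subset\Lambda$. Let each $a_v\ge0$ be a bounded function of the noise at earlier sites of $U$. Then*

$$\sum_{v\in U}\mathbb E\big[a_v1\{v\in K(\Lambda)\}\big]\le\frac{\mathbb E\operatorname{osc}(U,\Lambda)}\sigma\Big(\sum_{v\in U}\mathbb Ea_v^2\Big)^{1/2}.$$

*Proof.* Let $\underline F$ be the infimum of $F$ over the field on $U$. Neither $a_v$ nor $\underline F$ depends on $w_v$. By Gaussian integration by parts, the left side equals

$$\sigma^{-1}\,\mathbb E\Big[(F-\underline F)\sum_{v\in U}a_vw_v\Big].$$

We have $0\le F-\underline F\le\operatorname{osc}(U,\Lambda)$, and this upper bound is independent of the sum. The sum is a martingale with second moment $\sum_v\mathbb Ea_v^2$. Cauchy–Schwarz completes the proof. ∎

**Proposition 3.** *There is an absolute $\epsilon_0>0$ with the following property. Suppose $m(\rho)\le\epsilon_0\rho$ for an integer $\rho\ge1$. Then there are $\zeta,C,c>0$, depending only on $\rho$ and $\sigma$, such that in every environment the set*

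$$\widetilde K(z)=\big\{v:v\in S^+_{\Lambda_\rho(v)}(z)\setminus S^-_{\Lambda_\rho(v)}(z-\zeta)\big\}\supset K_\rho$$

*contains a path from a given site to distance $R$ with probability at most $Ce^{-cR}$.*

*Proof.* On $\Lambda_\rho(v)$, the laws of $z$ and $z-\zeta$ are within total variation distance $\zeta(2\rho+1)/\sigma$. Monotonicity gives

$$\mathbb P(v\in\widetilde K)\le\mathbb P(v\in K_\rho)+\zeta(2\rho+1)/\sigma.$$

Choose $\zeta$ such that $\mathbb E|\widetilde K\cap\Lambda_\rho(v)|\le2\epsilon_0\rho$ for every $v$.

Tile the lattice by squares of side $\rho$. Call a square *bad* if the concentric square of side $3\rho$ contains at least $\rho$ sites of $\widetilde K$. This has probability at most $18\epsilon_0$. Squares whose indices agree modulo five are bad independently.

For $R\ge4\rho$, a path to distance $R$ produces a self-avoiding chain of $k\ge R/\rho-1$ bad squares from a given starting square. The probability of such a chain is at most $4^k(18\epsilon_0)^{k/25}$. For small $\epsilon_0$, this is at most $2^{-k}$. ∎

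### 5.6 Background material

**Lemma 1.** *The largest maximizer $S_\Lambda(z)$ exists and increases with $z$. Moreover:*

*(a) For $W\subset\Lambda$, we have $S_\Lambda(z)\cap W=S_W(z+b)$. Here $b_v$ sums $+\lambda_e$ over edges from $v$ to selected sites of $\Lambda\setminus W$, and $-\lambda_e$ over edges to its unselected sites. In particular, $K(\Lambda)\cap W\subset K(W)$.*

*(b) Every connected component of $K(\Lambda)$ meets the inner boundary of $\Lambda$.*

*(c) If $W\subset\Lambda$ and all exterior neighbors of $W$ belong to $K(\Lambda)$, then $K(\Lambda)\cap W=K(W)$.*

*Proof.* The objective is supermodular, so its maximizers form a lattice and the largest one is monotone in $z$. Fixing the sites outside $W$ proves (a). Part (c) follows because the two induced fields are $z\pm\beta_W$.

For (b), suppose a component avoids the inner boundary. Its exterior neighbors have the same state in both ground states. Adding it to $S^-_\Lambda$ therefore gains as much as adding it back to $S^+_\Lambda$ after removal. This gain is nonnegative, contradicting the maximality of $S^-_\Lambda$. ∎

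**Lemma 2** ([6]). *For every $t\in\mathbb R$, we have $\{v\in\Omega:D(z)_v\ge t\}=S_\Omega(z-t)$.*
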